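# The Minimax Transductive Regret of Every Automaton

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive regret compares a learner with the images of its own expert sequence under finite-state transducers that share an underlying automaton $G$. The known guarantee, $O(\sqrt{T|E|\log N})$, depends on $G$ only through its number of transitions $|E|$. We determine how the regret depends on the shape of $G$. Against adaptive adversaries, and beyond a polynomial horizon, the minimax regret of the realized expert sequence is $\Theta(\kappa(G)\sqrt T)$ for every strongly connected $G$. The constants are universal, and $\kappa(G)$ is the value of a concave program over the circulations of $G$. One algorithm, with no parameters, attains this rate on all such automata. With two experts and $n$ states, $\kappa^2$ ranges from $\Theta(\log n)$, for every string-matching automaton, to $\Theta(n)$, for $k$-gram automata. The improvement in the number of states can thus be exponential. We also obtain a swap regret bound in which the most frequently played expert costs nothing.

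## 1 Introduction

In prediction with expert advice, a learner repeatedly selects one of $N$ experts and then observes all of their losses [Cesa-Bianchi and Lugosi, 2006]. One way to evaluate it is to ask how much it would have gained by rewriting its choices. Swap regret allows each expert to be replaced by a fixed alternative [Blum and Mansour, 2007]. Conditional swap regret lets the replacement depend on the last few choices [Mohri and Yang, 2014]. *Transductive regret* lets it depend on the state of an automaton that reads all past choices [Mohri and Yang, 2017].

For an automaton with $|E|$ transitions, Mohri and Yang [2017] prove an upper bound of $O(\sqrt{T|E|\log N})$. The lower bound they quote concerns the automaton with one state. So do the later lower bounds of Ito [2020], Dagan et al. [2024] and Peng and Rubinstein [2024]. Lu et al. [2025] and Hait et al. [2025] refine the one-state upper bound according to the complexity of the competing rule. To our knowledge, no earlier work asks which automata are hard to compete against.

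The question has content because *the learner's own choices drive the state*. Consider two experts $a,b$ and an automaton that counts the current run of $a$s, up to $n-1$. To create regret at state $i$, the adversary must make the learner hesitate there. Each resulting play of $b$ resets the counter and uses up $i+1$ rounds. If there are $r_i$ resets from state $i$, then $\sum_i(i+1)r_i\le T$. One may therefore hope for a regret of order $\sum_i\sqrt{r_i}=O(\sqrt{T\log n})$, instead of $\sqrt{Tn}$.

We show that this kind of accounting gives the right answer for every automaton. We first design a swap regret algorithm whose guarantee depends on the sorted numbers of plays of the experts (Section 3). We then define a flow parameter $\kappa(G)$, prove that it characterizes the minimax transductive regret, and compute it for several families (Section 4). The upper bound extends to time-selection functions (Section 5).

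The characterization concerns the losses of the experts actually drawn, as do the lower bounds of Blum and Mansour [2007] and Ito [2020]. Mohri and Yang [2017] average over the current draw. Section 6 extends our upper bounds to their convention and gives a lower bound for $k$-gram automata under it.

## 2 Preliminaries and notation

Let $\Sigma$ be a set of $N\ge2$ experts. An automaton $G$ has a finite set of states $Q$, an initial state $q_1$, a non-empty label set $\Sigma_q\subseteq\Sigma$ at each state, and a transition function $\delta$. Its set of transitions is $E=\{(q,a):a\in\Sigma_q\}$. We assume that every state is reachable and that every expert labels some transition. We call $G$ *complete* if $\Sigma_q=\Sigma$ for all $q$.

At round $t$, the learner chooses a distribution $p_t$ over $\Sigma_{q_t}$. The adversary, knowing the past and $p_t$, chooses $\ell_t\in[0,1]^\Sigma$. An expert $x_t\sim p_t$ is drawn, $\ell_t$ is revealed, and the state becomes $q_{t+1}=\delta(q_t,x_t)$.

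A weighted transducer over $G$ assigns to each transition $(q,a)$ a distribution of output labels in $\Sigma_q$. We compete against all such transducers. By linearity, the best one is a deterministic map $\varphi$ with $\varphi(q,a)\in\Sigma_q$. The transductive regret is thus

$$
\mathrm{Reg}_T=\max_\varphi\sum_{t=1}^T\big[\ell_t(x_t)-\ell_t(\varphi(q_t,x_t))\big].
$$

It is a sum of non-negative swap regrets, one per state. We write $R_T(G)$ for the minimax value of $\mathbb E[\mathrm{Reg}_T]$.

Logarithms are natural, and $H_n=\sum_{i\le n}1/i$. For $v\in\mathbb R_+^d$ with sorted entries $v_{(1)}\ge\dots\ge v_{(d)}$, define

$$
\Lambda(v)=\sum_{j=1}^d\sqrt{v_{(j)}\log j}.
$$

The largest entry contributes nothing. By the rearrangement inequality, $\Lambda(v)$ is the minimum of $\sum_a\sqrt{v_a\log\sigma(a)}$ over permutations $\sigma$. Hence $\Lambda$ is concave and non-decreasing. Since $\sqrt{\log j}\ge\log j/\sqrt{\log M}$ for $2\le j\le M$, and $M!\ge M^{M/2}$, we also have

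$$
\sum_{j=1}^M\sqrt{\log j}\ \ge\ \tfrac12M\sqrt{\log M}.\tag{1}
$$

## 3 Rank-adaptive online algorithm for swap regret

Consider a single state with $d\ge2$ experts, and let $n_a$ be the number of plays of expert $a$. Existing data-dependent analyses give bounds of order $\sum_a\sqrt{n_a}$, up to logarithmic factors [Blum and Mansour, 2007, Noarov et al., 2023]. This is too weak for our purpose. On the counter of Section 1, the plays of $a$ alone can contribute $\sqrt{Tn}$.

Our algorithm, RANKSWAP, plays the stationary distribution of a matrix $W$, as in Blum and Mansour [2007]. It updates only the sampled row, as in Ito [2020]. Each row runs mirror descent with a weighted entropy [Bubeck et al., 2017, Chen et al., 2021]. The new ingredient is the choice of rates. The rate of a *pair* of experts depends on the smaller of their two counts, and on how many experts have reached that count.

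**Algorithm 1: RANKSWAP.** Let $k_0\ge0$ be the least integer with $4^{k_0}\ge\log d$. Set $m_a=4^{k_0}$ for all $a$. For $a\ne b$, set $W_{ab}=1/d$ and $\eta_{ab}=2^{-k_0}\sqrt{\log d}$. Throughout, $r_k$ denotes $|\{a:m_a\ge4^k\}|$. At each round:

1. *Play.* Complete $W$ to a stochastic matrix by $W_{aa}=1-\sum_{b\ne a}W_{ab}$. Let $p_t$ be a stationary distribution of $W$, and draw $x=x_t\sim p_t$.
2. *Update.* For $b\ne x$, multiply $W_{xb}$ by $\exp\big(\eta_{xb}(\ell_t(x)-\ell_t(b))\big)$.
3. *Reset.* Increment $m_x$. If now $m_x=4^k$ for some $k$, then for each $b\ne x$ with $m_b\ge4^k$, set
$$W_{xb}=W_{bx}=1/r_k,\qquad \eta_{xb}=\eta_{bx}=2^{-k}\sqrt{\log r_k}.$$
4. *Project.* In each row $a$ with $\sum_{b\ne a}W_{ab}>1$, multiply each $W_{ab}$, $b\ne a$, by $e^{-\nu\eta_{ab}}$, with $\nu>0$ chosen to make this sum equal to $1$.

**Theorem 1.** *For every $T$ and every adversary, the swap regret of RANKSWAP satisfies*

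$$
\mathbb E[\mathrm{Reg}_T]\le40\,\mathbb E\Big[\sum_{j=2}^d\sqrt{n_{(j)}\log j}\Big]+80\,d\log d .
$$

Appendix A contains the proof. The second-order cost of a round is a sum over pairs of distinct experts, weighted by the stationary flow $p_t(a)W_{ab}$. This flow is balanced, so each pair can be charged to whichever of its two members is played less often.

## 4 Minimax transductive regret

### 4.1 Circulations

Let $G$ be strongly connected. A *unit circulation* is a probability vector $f$ on $E$ whose inflow equals its outflow at every state. Write $f_q=(f_{q,a})_{a\in\Sigma_q}$ and define

$$
\kappa(G)=\max_{f\text{ unit circulation}}\ \sum_{q\in Q}\Lambda(f_q).
$$

This is a concave program over a polytope, and its objective is evaluated by sorting. The Cauchy–Schwarz inequality gives $\kappa(G)\le\sqrt{|E|\log N}$.

### 4.2 Algorithm

RANKTRANSDUCE keeps one copy of RANKSWAP at each state with at least two labels, and runs the copy of the current state. It needs neither $T$ nor $\kappa(G)$. A round requires one stationary distribution on at most $N$ experts, $O(N^2)$ updates, and the solution of at most $N$ monotone scalar equations.

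**Theorem 2.** *For every strongly connected $G$, every $T$ and every adversary, RANKTRANSDUCE satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le40\,\kappa(G)\sqrt{T+|Q|}+80\,|E|\log N .
$$

The proof, in Appendix B, uses the fact that the transition counts of any walk nearly form a circulation.

### 4.3 Lower bound

**Theorem 3.** *There are universal constants $c,C>0$ such that, for every strongly connected $G$ and every $T$,*

$$
R_T(G)\ge c\,\kappa(G)\sqrt T-C|E|^4T^{1/4}.
$$

*Consequently, for a universal $C'$ and all $T\ge C'|E|^{20}$,*

$$
R_T(G)=\Theta\big(\kappa(G)\sqrt T\big),
$$

*with universal constants.*

Appendix C contains the proof. We have not optimized the powers of $|E|$.

The obstacle is that the adversary must steer the learner through the automaton. Steering rewards the desired experts, and these rewards could cancel the regret created by noise. We penalize every expert that the learner overplays relative to a near-optimal circulation. We then compete only with weighted transducers that *preserve* this circulation. Against each such transducer, the steering losses have non-negative drift.

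The result extends to automata that are not strongly connected. Let $\kappa^*$ be the least value of $\kappa$ over the strongly connected components that no transition leaves. Appendix C shows that the lower and upper limits of $R_T(G)/\sqrt T$ are both within universal constant factors of $\kappa^*$.

### 4.4 Examples

The *de Bruijn automaton* has states $\Sigma^k$ and remembers the last $k$ experts. After an initial transient, it is the automaton of conditional swap regret.

The *matching automaton* of a word $w_1\cdots w_m$ has states $0,\dots,m$. Its state is the length of the longest prefix of the word that is a suffix of the learner's sequence. The counter of Section 1 is the matching automaton of $a^{n-1}$.

The *parsing automaton* of a full binary tree has the internal nodes as states. It descends the tree and returns to the root whenever it reaches a leaf.

**Theorem 4.** *Let $G$ be complete and strongly connected, with $n$ states and diameter $D$.*

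1. *In all cases,*
$$\tfrac14\max\Big\{H_n,\frac n{D+1}\Big\}N\log N\ \le\ \kappa(G)^2\ \le\ nN\log N.$$
2. *If every state has $N$ incoming transitions, as in de Bruijn automata, then $\kappa(G)^2\ge\frac14nN\log N$.*
3. *If $G$ is the matching automaton of any word, then $\kappa(G)^2\le(N+1)H_n\log N$.*
4. *If $G$ is the parsing automaton of a binary tree, then $\kappa(G)^2=\Theta\big(\sum_{\text{leaves }l}1/\mathrm{depth}(l)\big)$.*

Appendix D contains the proof. For a fixed set of experts, counting transitions therefore gives the right rate $\sqrt{Tn}$ for $k$-grams. Every matching automaton has rate $\sqrt{T\log n}$, and no complete strongly connected automaton is easier.

## 5 Time-selection transductive regret

Let $\mathcal I$ be a finite family of functions $I:[T]\to[0,1]$, with $I(t)$ known before round $t$. The time-selection regret is

$$
\max_{I\in\mathcal I}\max_\varphi\sum_{t=1}^TI(t)\big[\ell_t(x_t)-\ell_t(\varphi(q_t,x_t))\big].
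$$

We keep one copy of the weights for each $I$, let all copies share their counters and rates, and combine them by exponential weights.

**Theorem 5.** *For strongly connected $G$ and known $T$, the expected time-selection regret of this algorithm is at most*

$$
40\,\kappa(G)\sqrt{T+|Q|}+3\sqrt{T\log|\mathcal I|}+80\,|E|\log N .
$$

Appendix E specifies the algorithm and proves the bound. It replaces the term $|E|\log N$ under the square root in Theorem 3 of Mohri and Yang [2017] by $\kappa(G)^2$.

## 6 Averaged transductive regret

In the definition of Mohri and Yang [2017], the state follows the sampled experts, but the current expert is averaged out:

$$
\overline{\mathrm{Reg}}_T=\max_\varphi\sum_{t=1}^T\sum_{a\in\Sigma_{q_t}}p_t(a)\big[\ell_t(a)-\ell_t(\varphi(q_t,a))\big].
$$

For this version, we modify step 2 of RANKSWAP to update every row $a$, with its exponent multiplied by $p_t(a)$.

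**Theorem 6.** *With this modification, the bounds of Theorems 1, 2 and 5 hold for the averaged regret. On a de Bruijn automaton with $n=N^k$ states, $k\ge1$, the minimax averaged regret is at least $(1-o(1))\sqrt{nT}/144$ as $T\to\infty$.*

Appendix F contains the proof. The exponential gap in the dependence on $n$ between matching automata and $k$-grams thus holds under both conventions. The proof of Theorem 3 relies on sampling noise, and we do not claim it for the averaged regret.

## 7 Conclusion

The difficulty of transductive regret is determined by how much flow an automaton can sustain outside the most used transition of each state. This gives the minimax rate of the realized regret up to universal constants, and one algorithm attains it on every strongly connected automaton. We leave open a characterization of the averaged regret for all automata, and the behavior at horizons comparable to $|E|$.

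## A Proof of Theorem 1

For later use, we analyze a more general step 2. Given numbers $y_t(a)\in[0,1]$, it multiplies each off-diagonal entry $W_{ab}$ by $e^{\eta_{ab}g_{ab}}$, where

$$
g_{ab}=y_t(a)(\ell_t(a)-\ell_t(b)).
$$

RANKSWAP is the case $y_t(a)=1_{x_t=a}$.

Call $k(a)=\lfloor\log_4m_a\rfloor$ the *level* of $a$, and let $M_k$ be the final value of $r_k$. Using the values of $W,\eta,k,r$ at the start of round $t$, define

$$
\gamma_t=\sum_{a\ne b}y_t(a)W_{ab}\big(\ell_t(a)-\ell_t(b)+\eta_{ab}\big),\qquad
\lambda_t(a)=2^{-k(a)}\sqrt{\log r_{k(a)}}.
$$

Let $S=\sum_k2^kM_k\sqrt{\log M_k}$, summed over the levels $k\ge k_0$ with $M_k\ge2$.

At all times, $\eta_{ab}=2^{-k}\sqrt{\log r}$ for $k=\min\{k(a),k(b)\}$ and some $2\le r\le r_k$. Therefore

$$
\eta_{ab}\le1,\qquad \eta_{ab}\le\lambda_t(a)+\lambda_t(b).\tag{2}
$$

**A pathwise bound.** Fix a swap function $\varphi$, let $u_{ab}=1_{\varphi(a)=b}$, and define

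$$
\Psi=\sum_{a\ne b}\frac{W_{ab}-u_{ab}-u_{ab}\log W_{ab}}{\eta_{ab}}.
$$

Every term is non-negative. We bound the effect of each step on $\Psi$.

*Update.* We have $e^z\le1+z+z^2$ for $|z|\le1$, and $g_{ab}^2\le y_t(a)$. The change in $\Psi$ is thus at most $\gamma_t-\sum_{a\ne b}u_{ab}g_{ab}$.

*Projection.* If row $a$ is projected to $W'$, the change is

$$
\sum_{b\ne a}\Big[\frac{W'_{ab}(1-e^{\nu\eta_{ab}})}{\eta_{ab}}+\nu u_{ab}\Big]\le\nu\sum_{b\ne a}(u_{ab}-W'_{ab})\le0 .
$$

*Reset.* Count the initialization as a reset at level $k_0$. Each ordered pair is reset at most once per level. A reset at level $k$ with $r_k=r$ replaces a non-negative term by one that is at most

$$
2^k\Big(u_{ab}\sqrt{\log r}+\frac1{r\sqrt{\log r}}\Big).
$$

At most $M_k$ of the pairs reset at level $k$ have $u_{ab}=1$. The numbers $1/r$ sum to at most $2M_k$ over all pairs reset at that level. Indeed, an arrival resets $2(r-1)$ pairs, and the initialization sets $d(d-1)$ pairs with $r=d$. Since $2/\sqrt{\log2}\le3\sqrt{\log M_k}$, all resets together add at most $4S$.

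The final value of $\Psi$ is non-negative, so

$$
\sum_t\sum_ay_t(a)\big[\ell_t(a)-\ell_t(\varphi(a))\big]\le\sum_t\gamma_t+4S.\tag{3}
$$

The right-hand side does not depend on $\varphi$.

**Stationarity.** Let $\mathbb E_t$ denote the expectation over the draw of $x_t$, and suppose that $\mathbb E_t[y_t]=p_t$. Since $p_t$ is stationary for $W$, the loss terms in $\mathbb E_t[\gamma_t]$ cancel. By (2) and stationarity again,

$$
\mathbb E_t[\gamma_t]\le\sum_{a,b}p_t(a)W_{ab}\big(\lambda_t(a)+\lambda_t(b)\big)=2\,\mathbb E_t[\lambda_t(x_t)].\tag{4}
$$

An expert is played at most $3\cdot4^k$ times while at level $k$, and only $M_k$ experts reach that level. Hence

$$
\sum_t\lambda_t(x_t)\le3S.\tag{5}
$$

By (3)–(5), the expected regret is at most $10\,\mathbb E[S]$.

**Summing over levels.** The final counters are $m_a=n_a+4^{k_0}$, and $4^{k_0}\le4\log d$. By (1),

$$
S\le2\sum_j\sqrt{\log j}\sum_{k\ge k_0:\,4^k\le m_{(j)}}2^k\le4\Lambda(m)\le4\Lambda(n)+8d\log d.\tag{6}
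$$

This proves the theorem. ∎

## B Proof of Theorem 2

Inequalities (3), (5) and (6) hold pathwise for each copy of RANKSWAP. Inequality (4) holds at each round for the copy in use. Let $n_{q,a}$ be the number of uses of transition $(q,a)$. Summing over states gives

$$
\mathbb E[\mathrm{Reg}_T]\le40\,\mathbb E\Big[\sum_q\Lambda\big((n_{q,a})_a\big)\Big]+80|E|\log N .
$$

Extend the learner's walk by a path of fewer than $|Q|$ transitions back to $q_1$. The counts of this closed walk equal $T'f$, for a unit circulation $f$ and some $T'\le T+|Q|$. Since $\Lambda$ is non-decreasing and homogeneous of degree $1/2$, the sum inside the expectation is at most $\kappa(G)\sqrt{T+|Q|}$. ∎

## C Proof of Theorem 3

Write $L=|E|$ and $\kappa=\kappa(G)$. Then $|Q|$, $N$ and $\kappa$ are all at most $L$. The symbols $C_1,C_2,C_3$ denote universal constants.

If every state has one label, then $R_T=\kappa=0$, so assume otherwise. We may also assume that $T\ge C_3L^{12}$, with $C_3$ as large as needed. For smaller $T$, the claimed lower bound is negative once $C$ is large enough.

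We use one fact about random walks. Let $\mu_{k,m}$ be the expected maximum of $k$ independent sums of $m$ uniform signs. For $m\ge7$ and $2\le k\le e^{m/3}$, Orabona and Pál [2015] show that

$$
\mu_{k,m}\ge0.09\sqrt{m\log k}-2\sqrt m.
$$

Khintchine's inequality gives $\mu_{k,m}\ge\mu_{2,m}\ge\sqrt m/2$. In that range, therefore,

$$
\mu_{k,m}\ge c_0\sqrt{m\log k},\qquad c_0=0.018.\tag{7}
$$

**The adversary.** For each transition, take the uniform unit circulation on a simple cycle through it. Let $f^0$ be the average of these $L$ circulations, let $f^*$ attain $\kappa$, and set $f=(f^0+f^*)/2$. Then

$$
f_e\ge\frac1{2L^2}\quad\text{for all }e\in E,\qquad\sum_q\Lambda(f_q)\ge\frac\kappa{\sqrt2}.\tag{8}
$$

Let $\pi_q=\sum_af_{q,a}$ and $\rho_q(a)=f_{q,a}/\pi_q$. Drawing labels from $\rho_q$ defines an irreducible Markov chain $P$ on $Q$, with stationary distribution $\pi$.

Set $\epsilon=c_0/32$. For $a\in\Sigma_{q_t}$, the adversary plays

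$$
\ell_t(a)=\epsilon\,s_t(a)+\frac{1+\xi_t(a)}4,\qquad s_t(a)=1_{p_t(a)>\rho_{q_t}(a)},
$$

where the $\xi_t(a)$ are fresh independent uniform signs. Fix a learner and let $R$ be its expected regret. We may assume that $R\le L\sqrt T$, since otherwise we are done.

**Step 1: the learner follows the circulation.** Comparison with the transducer that outputs $\rho_q$ at each state $q$ gives

$$
R\ge\mathbb E\sum_t(p_t-\rho_{q_t})\cdot\ell_t=\frac\epsilon2\,\mathbb E\sum_t\|p_t-\rho_{q_t}\|_1 .
$$

Let $n_q$ be the number of rounds spent at $q$, and put $u_{q,a}=n_{q,a}-\rho_q(a)n_q$. This quantity differs from $\sum_{t:q_t=q}(p_t(a)-\rho_q(a))$ by a martingale with increments bounded by one. Hence

$$
\mathbb E\|u\|_1\le(1+2/\epsilon)L\sqrt T .
$$

Let $h_q(v)$ be the expected time for $P$ to hit $q$ from $v$, with $h_q(q)=0$. The mean return time to $q$ is $1/\pi_q$, so

$$
h_q(\delta(q,a))\le\frac1{\pi_q\rho_q(a)}\le2L^2.
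$$

Applying this backwards along a shortest path from $q$ to $v$ gives $h_q(v)\le2L^3$. We also have $h_q(v)-(Ph_q)(v)=1-1_{v=q}/\pi_q$. Telescoping along the learner's walk yields

$$
h_q(q_1)-h_q(q_{T+1})=T-\frac{n_q}{\pi_q}+\sum_{(v,a)\in E}u_{v,a}\big[h_q(v)-h_q(\delta(v,a))\big].
$$

Thus $|n_q-T\pi_q|\le2L^3\pi_q(1+\|u\|_1)$. The total deviation $\Delta=\sum_e|n_e-Tf_e|$ is at most $\|u\|_1+\sum_q|n_q-T\pi_q|$. Therefore

$$
\mathbb E[\Delta]\le C_1L^4\sqrt T\le T\min_ef_e,\tag{9}
$$

where the last inequality uses (8) and $T\ge C_3L^{12}$.

**Step 2: decoupling the noise.** Given the past and $p_t$, the vector $\xi_t$ is independent of $x_t$. We may therefore generate the game as follows without changing its law. For each transition $e=(q,a)$, draw independent uniform vectors $\xi_{e,1},\xi_{e,2},\ldots\in\{\pm1\}^{\Sigma_q}$ in advance. Use $\xi_{e,i}$ as the noise when $e$ is taken for the $i$th time.

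For $b\in\Sigma_q$, define

$$
Z_{e,b}(m)=\sum_{i\le m}\big(\xi_{e,i}(a)-\xi_{e,i}(b)\big),\qquad m_e=\lceil Tf_e\rceil .
$$

The event $\{n_e\ge i\}$ is determined by $\xi_{e,1},\dots,\xi_{e,i-1}$ and by randomness independent of this sequence. Orthogonality of martingale increments gives

$$
\mathbb E\big[(Z_{e,b}(n_e)-Z_{e,b}(m_e))^2\big]\le2\,\mathbb E|n_e-m_e|.
$$

There are at most $L^2$ pairs $(e,b)$. By (9),

$$
\mathbb E\sum_{e,b}\big|Z_{e,b}(n_e)-Z_{e,b}(m_e)\big|\le C_2L^4T^{1/4}.\tag{10}
$$

**Step 3: the competing transducer.** Fix a state $q$ and omit it from the subscripts. Number its labels so that $f_1\ge\dots\ge f_d$, and let $J=\{j\le d:j\equiv2\bmod3\}$.

Process $j\in J$ in increasing order. Let $B_j$ consist of $j$ and of the labels $b<j$ outside $J$ that have not yet been selected. Select the least $b(j)\in B_j$ that maximizes $Z_{j,b}(m_j)$. If $j=3i+2$, then $2i+1$ labels below $j$ lie outside $J$, and at most $i$ of them have been selected. Hence

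$$
|B_j|\ge i+2\ge\sqrt j.
$$

The transducer maps $j$ to $b(j)$. If $b(j)\ne j$, it also maps $b(j)$ to $j$ with weight $f_j/f_{b(j)}\le1$, and to itself with the remaining weight. All other labels are unchanged. For $b\le j$, define

$$
Y_t^{j,b}=1_{q_t=q}\Big(1_{x_t=j}-\frac{f_j}{f_b}1_{x_t=b}\Big)\big(s_t(j)-s_t(b)\big).
$$

The learner's regret to this transducer at state $q$ equals

$$
\sum_{j\in J}\Big[\frac14Z_{j,b(j)}(n_j)+\frac{f_j}{4f_{b(j)}}Z_{b(j),j}(n_{b(j)})+\epsilon\sum_tY_t^{j,b(j)}\Big].\tag{11}
$$

By (10), replacing every count $n_e$ by $m_e$ in these expressions costs at most $C_2L^4T^{1/4}$ in expectation, in total over all states. We bound the three terms after this replacement.

*First term.* The set $B_j$ depends only on the noise sequences of earlier labels in $J$. It is thus independent of the sequence of $j$. By (7),

$$
\mathbb E[Z_{j,b(j)}(m_j)]=\mathbb E[\mu_{|B_j|,m_j}]\ge\frac{c_0}{\sqrt2}\sqrt{Tf_j\log j}.
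$$

*Second term.* It vanishes if $b(j)=j$. Otherwise $b(j)\notin J$, while the selection depends only on the sequences of labels in $J$. Its expectation is therefore zero.

*Third term.* When $q_t=q$, the conditional mean of $Y_t^{j,b}$ is

$$
\rho_q(j)\Big(\frac{p_t(j)}{\rho_q(j)}-\frac{p_t(b)}{\rho_q(b)}\Big)\big(s_t(j)-s_t(b)\big).
$$

This is non-negative, because $s_t(a)$ is a non-decreasing function of $p_t(a)/\rho_q(a)$. Also $|Y_t^{j,b}|\le1$, and $e^{z-z^2}\le1+z$ for $z\ge-1/2$. For each fixed $b$ and $0<\theta\le1/2$, it follows that

$$
\mathbb E\exp\Big(-\theta\sum_tY_t^{j,b}-\theta^2\sum_t(Y_t^{j,b})^2\Big)\le\mathbb E\prod_t(1-\theta Y_t^{j,b})\le1 .
$$

For $b<j$, we have $\sum_t(Y_t^{j,b})^2\le n_j+(f_j/f_b)n_b\le2Tf_j+\Delta$. For $b=j$, this sum is zero. Summing the previous display over $b\le j$, and using Jensen's inequality and (9), gives

$$
\mathbb E\max_{b\le j}\Big(-\sum_tY_t^{j,b}\Big)\le\frac{\log j}\theta+3\theta Tf_j=4\sqrt{Tf_j\log j}
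$$

for $\theta=\sqrt{\log j/(Tf_j)}$. This value is at most $1/2$ by (8) and the assumption on $T$.

**Conclusion.** Each $j\in J$ contributes to (11), in expectation, at least

$$
\Big(\frac{c_0}{4\sqrt2}-4\epsilon\Big)\sqrt{Tf_j\log j}\ge\frac{c_0}{20}\sqrt{Tf_j\log j}.
$$

Grouping the labels $j,j+1,j+2$ and using $j+2\le j^2$ gives

$$
\Lambda(f_q)\le3\sqrt2\sum_{j\in J}\sqrt{f_j\log j}.
$$

Summing over states and applying (8), we obtain

$$
R\ge\frac{c_0}{120}\,\kappa\sqrt T-C_2L^4T^{1/4}.
$$

Some state has two labels, so (8) implies $\kappa\ge\sqrt{(\log2)/2}\,/L$. For $T\ge C'L^{20}$, the additive terms here and in Theorem 2 are therefore small multiples of $\kappa\sqrt T$. This proves the second claim. ∎

**Automata that are not strongly connected.** Call a component *closed* if no transition leaves it. The learner can reach a closed component attaining $\kappa^*$ in fewer than $|Q|$ rounds, and then apply Theorem 2.

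For the lower bound, suppose the state is outside the closed components. The adversary assigns loss $0$ to a fixed label on a shortest path to their union, and loss $1$ to the other labels. Spending $\tau$ rounds outside then causes regret at least $\tau/|Q|-1$. Once a closed component is entered, the adversary uses the strategy above for the remaining rounds. If $\tau>T/2$, the regret is linear in $T$. Otherwise its conditional expectation is at least $c\kappa^*\sqrt{T/2}-CL^4T^{1/4}$. ∎

## D Proof of Theorem 4

**Part 1.** The upper bound was noted in Section 4.1. By (1), $\kappa\ge\frac12N\sqrt{\log N}\,K$, where

$$
K=\max_f\sum_q\sqrt{\min_af_{q,a}}.
$$

For each $q$, we have

$$
\sqrt{\min_af_{q,a}}=\inf_{z_q>0}\Big\{z_q\cdot f_q+\frac1{4\|z_q\|_1}\Big\}.
$$

The expression in braces is linear in $f$ and convex in $z$. Sion's minimax theorem gives

$$
K=\inf_{z>0}\Big\{\mu(z)+\sum_q\frac1{4\|z_q\|_1}\Big\},\qquad\mu(z)=\max_fz\cdot f .
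$$

Fix $z$ and write $\mu=\mu(z)$. By linear programming duality, there is a function $h:Q\to\mathbb R$ such that

$$
z_{q,a}\le\mu+h(\delta(q,a))-h(q)\quad\text{for all }(q,a)\in E.
$$

Since $z>0$, the function $h$ decreases by at most $\mu$ along any transition. If $v$ maximizes $h$, then $z_{q,a}\le\mu(1+\mathrm{dist}(v,q))$.

Put $A=\sum_q1/(1+\mathrm{dist}(v,q))$. The objective at $z$ is at least

$$
\mu+\frac A{4N\mu}\ge\sqrt{A/N}.
$$

Clearly $A\ge n/(D+1)$. Also $A\ge H_n$, since the $i$th closest state to $v$ is at distance at most $i-1$.

**Part 2.** The uniform vector $f_e=1/(nN)$ is a circulation. Apply (1) at each state.

**Part 3.** The automaton is strongly connected, since reading a letter other than $w_1$ for $m$ rounds leads to state $0$. Define the *shift* of a transition by $z_{i,a}=i+1-\delta(i,a)\in\{0,\dots,n\}$. Every unit circulation satisfies $z\cdot f=1$. Each state has at most one transition of shift zero, so by Cauchy–Schwarz,

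$$
\sum_q\Lambda(f_q)\le\sqrt{\log N}\sum_{e:z_e>0}\sqrt{f_e}\le\Big(\log N\sum_{e:z_e>0}\frac1{z_e}\Big)^{1/2}.
$$

It remains to show that each shift $s\ge1$ occurs at most $N+1$ times. We use the counting argument of Simon [1994].

A transition of shift $s$ into state $0$ leaves state $s-1$, so there are at most $N$ of these. Now let $(i,a)$ have shift $s$ and a non-zero destination. Then $w_1\cdots w_ia$ has period $s\le i$, and $a=w_{i+1-s}$. Moreover, either $i=m$ or $a\ne w_{i+1}$. Thus $w_1\cdots w_i$ is the longest prefix of the word with period $s$. This determines both $i$ and $a$.

**Part 4.** Let $d_l$ be the depth of leaf $l$, and put $A=\sum_l1/d_l$. Each of the two subtrees of the root contributes at least $1$ to $A$. Indeed, if its deepest leaf has depth $d$, then it contains at least $d$ leaves. So $A\ge2$.

Unit circulations correspond to leaf flows $g_l\ge0$ with $\sum_ld_lg_l=1$. At a node with outgoing flows $x\ge y$,

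$$
\tfrac12\sqrt y\le\sqrt x+\sqrt y-\sqrt{x+y}\le\sqrt y .
$$

The middle terms telescope over the tree to $\sum_l\sqrt{g_l}-\sqrt{\sum_lg_l}$. The maximum of the first sum is $\sqrt A$, by Cauchy–Schwarz. The subtracted term is at most $1\le\sqrt{A/2}$. Hence $\kappa=\Theta(\sqrt A)$. ∎

## E Proof of Theorem 5

At each state, keep one set of counters and rates, and one matrix $W^I$ for each $I\in\mathcal I$. At the current state, update $W^I$ as in Appendix A with $y_t(a)=I(t)1_{x_t=a}$. Apply the resets and projections to every copy.

Let $\gamma_t^I\in[-1,2]$ be the corresponding value of $\gamma_t$. Let $S$ now denote the sum over states of the quantities $S$ of Appendix A. By (3), the time-selection regret is at most $\max_I\sum_t\gamma_t^I+4S$.

Run exponential weights over $\mathcal I$ with gains $\gamma_t^I$, and let $\omega_t$ be its distribution at round $t$. For gains in an interval of length $3$, the standard bound [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2] is

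$$
\max_I\sum_t\gamma_t^I\le\sum_t\sum_I\omega_t(I)\gamma_t^I+3\sqrt{(T/2)\log|\mathcal I|}.
$$

The learner plays a stationary distribution of the stochastic matrix with off-diagonal entries $\sum_I\omega_t(I)I(t)W^I_{ab}$. The quantity $\sum_I\omega_t(I)\gamma_t^I$ is exactly $\gamma_t$ for this matrix, with $y_t(a)=1_{x_t=a}$.

Inequality (4) uses only stationarity and (2), so it applies here. Together with (5), it bounds the expected regret by $10\,\mathbb E[S]+3\sqrt{T\log|\mathcal I|}$. We bound $S$ as in Appendix B. ∎

## F Proof of Theorem 6

For the upper bounds, take $y_t=p_t$ in Appendices A and B, and $y_t=I(t)p_t$ in Appendix E. The counters still record sampled experts, and the proofs are otherwise unchanged.

For the lower bound, the constants in $O(\cdot)$ may depend on $N$ and $k$.

**A family of chains.** For each $u\in\Sigma^{k-1}$, the states $cu$ with $c\in\Sigma$ have the same successors. Form $\lfloor N/2\rfloor$ disjoint pairs among them, which gives at least $n/3$ pairs overall. Give the two states of each pair opposite signs $\sigma_q=\pm1$, and set $\sigma_q=0$ at unpaired states. Fix $\chi\in\{-1,0,1\}^\Sigma$ with zero sum and $\|\chi\|_2^2\ge2N/3$.

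Let $w$ assign a number in $[-1/2,1/2]$ to each pair, and write $w(q)$ for the number assigned to the pair containing $q$. Define

$$
\rho_q^w=\frac{\mathbf 1+\sigma_qw(q)\chi}N,
$$

which is uniform at unpaired states. For every $w$, the resulting chain on $Q$ is irreducible and doubly stochastic.

**The adversary.** Set $m=\lceil\sqrt{T/n}\rceil$ and $w_1=0$. At round $t$, draw one uniform sign $\xi_t$ and play

$$
\ell_t(a)=\frac12\,1_{p_t(a)>\rho^{w_t}_{q_t}(a)}+\frac{1-\sigma_{q_t}\xi_t\chi(a)}4 .
$$

Call the round *active* if $q_t$ is paired and $|w_t(q_t)|<1/2$. In an active round, add $\xi_t/(2m)$ to the number of that pair. Otherwise leave $w$ unchanged.

Compare the learner with the transducer that outputs $\rho_q^{w_{T+1}}$ at each state $q$. The process $w_t$ is a martingale, and $\rho^w$ is affine in $w$. In the expectation of the $t$th term, we may thus replace $w_{T+1}$ by $w_{t+1}$. An active step of $w$ contributes $\|\chi\|_2^2/(8mN)\ge1/(12m)$ in expectation. Therefore

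$$
\mathbb E[\overline{\mathrm{Reg}}_T]\ge\frac14\,\mathbb E\sum_t\|p_t-\rho^{w_t}_{q_t}\|_1+\frac{\mathbb E[\#\text{active rounds}]}{12m}.\tag{12}
$$

We may assume that the left-hand side is at most $\sqrt{nT}$.

**Counting active rounds.** Fix a state $q$, and let $h^w$ be the vector of expected hitting times of $q$ under $\rho^w$. Its entries are rational functions of $w$ without poles on the compact parameter box. They are thus bounded and Lipschitz, and telescoping gives

$$
\sum_t\big[h^{w_t}(q_t)-h^{w_t}(q_{t+1})\big]=O(1+T/m)=O(\sqrt T).
$$

The $t$th summand is bounded and has conditional mean

$$
1-n1_{q_t=q}+O(\|p_t-\rho^{w_t}_{q_t}\|_1).
$$

By (12) and the variance bound for martingales, $\mathbb E|n_q-T/n|=O(\sqrt T)$. Each pair is therefore visited at least $m^2/2$ times with probability $1-o(1)$.

By Kolmogorov's inequality, a simple random walk stays inside $(-m,m)$ for its first $\lfloor m^2/2\rfloor$ steps with probability at least $1/2$. The expected number of active rounds is hence at least $(1-o(1))\,nm^2/12$. Substituting in (12) gives

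$$
\mathbb E[\overline{\mathrm{Reg}}_T]\ge(1-o(1))\frac{\sqrt{nT}}{144}.\qquad∎
$$
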